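# Contextual Bandits with Latent Confounders: Deconfounding All Arms with m(m−1)/2 Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sen et al. studied contextual bandits in which $L$ contexts affect the rewards of $K$ arms through a latent confounder with $m$ states. Their regret bound is linear in $L$, and their lower bound is linear in $K$. We show that both dependencies can be removed using logs in which the confounder itself selected the arms, even though such logs do not identify the rewards.

If the context is a complete proxy for the confounder and every state selects every arm with positive probability, then the log distribution and $\binom m2$ adaptively chosen experiments determine the effects of all arms. This number is optimal. It also suffices for causal graphs with any number of observed variables. A non-adaptive design can need $2^{\Omega(m)}$ experiments.

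For instances with condition parameter $\kappa$, a polynomial-time algorithm estimates all $LK$ rewards to accuracy $\epsilon$ from $\tilde O(\mathrm{poly}(\kappa)(L+K)/\epsilon^2)$ logged records and $\tilde O(\mathrm{poly}(\kappa)/\epsilon^2)$ online rounds. Given enough logs, its regret is $\tilde O(\mathrm{poly}(\kappa)\log T/\Delta^2)$ for gap $\Delta$, with no dependence on $L$ or $K$. With $n$ records its worst-case regret is $T^{2/3}+T\sqrt{(L+K)/n}$, up to logarithms and powers of $\kappa$. We prove that both terms are necessary.

## 1 Introduction

A bandit algorithm pays for information by trying arms that may be poor. With $L$ contexts and $K$ arms, the payment is proportional to $LK$ unless the rewards have structure. Sen, Shanmugam, Kocaoglu, Dimakis and Shakkottai [1] proposed a causal source of structure: the context $S$ matters only through a hidden variable $Z$ with $m$ states. The reward matrix then has a non-negative matrix factorization (NMF) $\mathbf U=\mathbf{AW}$. Under separability and isometry conditions on the factors, and for $L=\Omega(K\log K)$, they obtained regret $O(L\,\mathrm{poly}(m,\log K)\log T/\Delta^2)$. They also proved a lower bound of order $Km\log T$. Every user and every item must still be experimented on.

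**Netflix Example:** In the example of [1], $S$ is a user profile, an arm is a movie, and $Z$ is a mood. The service also has a history of movies that users chose for themselves. This history costs no regret, but it is biased, because the mood that led to a choice also affects the rating. A horror film that is loved by those who select it may be a poor recommendation. How much experimentation is needed to remove this bias from the whole catalogue?

**A Causal Perspective:** In the history, $Z$ is a parent of the context $S$, the arm $X$ and the reward $Y$, and $X$ is a parent of $Y$. Thus $S$ is a single proxy for an unmeasured confounder. The effect of $X$ on $Y$ is in general not identified in this graph.

**Latent Confounders:** The obstruction is that NMF is not unique. The law of $(S,(X,Y))$ has many non-negative factorizations, and they predict different effects. We show that every informative experiment forces the hidden states to satisfy a new quadratic equation. Only $\binom m2$ such equations can be independent, however many arms there are.

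### 1.1 Main Contributions

**1. (Number of Experiments)** With one complete proxy, $\binom m2$ experiments identify all interventional distributions (Theorem 1). The result holds for any causal graph with a known order, allows only some variables to be intervened upon, and does not require knowing $m$. The count is exact, and adaptivity saves an exponential factor (Theorem 4).

**2. (Deconfounding Algorithm)** We give a polynomial-time algorithm whose online cost does not depend on $L$ or $K$ (Theorems 2 and 3). It needs neither separability nor an isometry condition on $\mathbf W$, and it never computes an NMF.

**3. (Lower Bounds)** The dependence of the log size on $L+K$ is optimal up to logarithms. Among bounds polynomial in the condition parameter, the rates $T^{2/3}$ and $\Delta^{-2}$ are optimal (Theorem 5). When the log distribution is known, a $\sqrt T$ bound free of $L$ and $K$ exists, but its constant must be exponential in $m$.

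These guarantees rely on the logs, and on the logged arm depending on $S$ only through $Z$. We claim no improvement when there are no logs. The exponent of $\kappa$ in the upper bounds is large and has not been optimized.

### 1.2 Related Work

**Low-Rank Contextual Bandits:** After [1], regret of order $\sqrt{\mathrm{poly}(m)(L+K)T}$ was obtained for clustered contexts [2, 4], and of order $(L+K)^{3/4}\sqrt T$ for well-conditioned low-rank matrices [3]. Without logs, polynomial dependence on $L$ and $K$ is unavoidable.

**Causality and Bandits:** Bandits with unobserved confounders were studied in [7]. In [8, 9], confounded logs give an interval for each mean, and the arms that these intervals do not exclude are explored individually. The method of [10] needs a linear model in features observed online. That of [11] uses logged trajectories that share a latent state, together with known arm features. Our arms have no features, and each record has a fresh latent state. The model for our logs is Hofmann's aspect model [5], and the bias of self-selected ratings is documented in [6].

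**Proxies and Data Combination:** Identification from observations alone is possible with two proxies [12, 13], with a known proxy mechanism [12, 14], or with structural assumptions on several simultaneous treatments [15, 16]. We have one proxy with an unknown mechanism. Small experiments can correct observational estimates when a model for the bias is assumed [17, 18]. We assume no such model. We know of no earlier result in this setting where the number of experiments is independent of the number of treatments.

**Techniques:** The non-uniqueness of NMF is classical [19]. Our moment representation follows spectral learning [20]. The exploration loop uses the determinant argument for linear bandits [21], with features revealed only by acting, as in [22]. The $\sqrt T$ bound applies the eluder dimension [23]. The $T^{2/3}$ lower bound uses the revealing-action argument of partial monitoring [24].

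## 2 Problem Statement and Main Results

### 2.1 System Model

**Contexts and Confounder:** Let $\beta_s=\mathbb P(S=s)>0$, $A_{sz}=\mathbb P(Z=z\mid S=s)$ and $\pi_z=\mathbb P(Z=z)$, for $s\in[L]$ and $z\in[m]$.

**Rewards:** Given $S$, $Z=z$ and $X=k$, the reward $Y$ is Bernoulli with mean $W_{zk}$. The mean under $do(X=k)$ in context $s$ is $U_{sk}$, where $\mathbf U=\mathbf{AW}$.

**Logs:** The learner receives $n$ independent records $(S,X,Y)$ in which $\mathbb P(X=k\mid S,Z=z)=\Pi_{zk}$. We call their distribution the *log law*, and write $\mu_k=\mathbb P(X=k)$. All of $\beta,\mathbf A,\mathbf W,\mathbf\Pi$ are unknown.

**Bandit Setting and Regret:** In each online round, a fresh pair $(S_t,Z_t)$ is drawn. The learner sees $S_t$, chooses $X_t$ and sees $Y_t$. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\big(\max_kU_{S_tk}-U_{S_tX_t}\big).$$
The gap $\Delta$ is the smallest difference, over contexts, between the best and second-best mean.

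### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf v\|_{\mathbf\Sigma}^2=\mathbf v^\top\mathbf\Sigma\mathbf v$. The $m$-th largest singular value is $\sigma_m$, and $\mathbf F^+$ is the pseudo-inverse. The symbols $\circ$ and $/$ act entrywise. Column $k$ of $\mathbf W$ is $\mathbf W_k$, and likewise for other matrices. The constants $c$, $C$ and those in $O(\cdot)$ are absolute.

### 2.3 Main Results

The first result concerns general causal graphs. Replace $(X,Y)$ by finite-valued variables $V=(V_1,\dots,V_\ell)$ in a known causal order, with arbitrary mechanisms $\mathbb P(v_i\mid v_{<i},z)$. The proxy $S$ is not a parent of any $V_i$.

An intervention $x$ fixes the values of some of the $V_i$. Let $\mathcal X$ be the family of permitted interventions. We assume that it is closed under releasing a variable. An *experiment* reveals the law of $(S,V)$ under $do(x)$ for one $x\in\mathcal X$.

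**Definition 1.** A model is *complete* if $\mathbf A$ has full column rank. It is *positive* if $\mathbb P(v_{\le i}\mid z)>0$ for all $v$ and $z$ whenever $V_i$ can be intervened upon. For bandits, positivity means that all $\Pi_{zk}>0$.

**Theorem 1.** *There is an adaptive procedure which, given the observational law of any complete positive model, determines the law of $(S,V)$ under every $x\in\mathcal X$. The procedure is not told the number $m$ of latent states, and it performs at most $\binom m2$ experiments.*

For finite samples we return to bandits and use quantitative conditions.

**Definition 2.** For $\kappa\ge2$, an instance is *$\kappa$-regular* if the following hold.

- **(R1) Overlap:** $\mathbb P(Z=z\mid X=k)\ge1/\kappa$ in the logs, for all $z,k$.
- **(R2) Coverage:** $\beta_s\ge1/(\kappa L)$ and $\mu_k\ge1/(\kappa K)$ for all $s,k$.
- **(R3) Rank:** $\sigma_m(\mathbf J)\ge1/\kappa$, where $\mathbf J$ is the $L\times2K$ matrix with entries $\mathbb P(S=s,X=k,Y=y)/\sqrt{\beta_s\mu_k}$.

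Condition (R1) implies $m\le\kappa$. The parameter $\kappa$ need not grow with $L$ or $K$: it is unchanged if all contexts, or all arms, are split into the same number of equal copies. Our algorithms know $m$ and $\kappa$.

**Theorem 2.** *For $\epsilon,\delta\in(0,1)$, let*
$$N(\epsilon,\delta)=\kappa^C\epsilon^{-2}\log^4(2/\epsilon)\log(2/\delta).$$
*Suppose that the instance is $\kappa$-regular and $n\ge N(\epsilon,\delta)(L+K)\log(L+K)$. Then the algorithm of Section 3 runs in polynomial time, explores for at most $N(\epsilon,\delta)$ online rounds, and explores only $O(m^2\log(\kappa/\epsilon))$ arms. With probability at least $1-\delta$, it returns $\hat{\mathbf U}$ with $\max_{s,k}|\hat U_{sk}-U_{sk}|\le\epsilon$.*

**Theorem 3.** *For $\kappa$-regular instances and $T\ge2$, the following bounds are achievable, the first two in polynomial time.*

*(a) If $\Delta>0$ is known and $n\ge N(\Delta/3,1/T)(L+K)\log(L+K)$, then*
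$$R(T)\le\kappa^{O(1)}\log^4(2/\Delta)\,\frac{\log T}{\Delta^2}.$$

*(b) For every $n\ge1$,*
$$R(T)\le\kappa^{O(1)}\log^6(LKT)\Big(T^{2/3}+T\sqrt{(L+K)/n}\Big).$$

*(c) If the log law is known, then $R(T)\le\kappa^{O(m)}\sqrt T\log T$.*

Part (a) is consistent with the lower bound of [1], whose learner has no logs.

### 2.4 Lower Bounds

**Theorem 4.** *The following hold for complete positive bandit models, even if $m$ is known.*

*(a) For each $m\ge2$, there is an instance on which no set of fewer than $\binom m2$ experiments determines $\mathbf U$.*

*(b) Let $m=2D+3$ with $D\ge5$. For some log law, any set of experiments that is fixed in advance and always determines $\mathbf U$ has size at least $2^D-m-2$.*

**Theorem 5.** *(a) Let $m=2D+3$, $D\ge5$, $L\ge m$ and $2m+4\le K\le2^D$. Let $0<\Delta\le1/(256m^5)$ and $T\le K/(4000\Delta^2)$. For every algorithm, even one that knows the log law, some $64m^5$-regular instance with gap $\Delta$ has*
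$$R(T)\ge c\min\{m^{-8}\Delta^{-2},\ \Delta T\}.$$
*Consequently, for every $T$, the worst-case regret is at least $c\,m^{-5}\min\{T^{2/3},\sqrt{KT}\}$.*

*(b) Let $L,K\ge4$. For every algorithm, some $12$-regular instance with $m=2$ has*
$$R(T)\ge cT\min\Big\{1,\sqrt{(L+K)/(n+T)}\Big\}.$$

For large $K$, take $D=\lceil\log_2K\rceil$, so that $\kappa=64m^5$ is polylogarithmic in $K$. If $L\ge m$, $n\ge L+K$ and $T\le\min\{n,K^3\}$, then Theorem 3(b) gives the minimax regret over $\kappa$-regular instances up to logarithmic factors.

## 3 Deconfounding Algorithm

The algorithm describes arm $k$ by two vectors $\mathbf p_k,\mathbf q_k$ that can be estimated from the logs, and by a vector $\mathbf w_k$ that is defined by an intervention. All arms satisfy one common equation $\mathbf M(\mathbf q_k)\mathbf w_k=\mathbf H\mathbf p_k$, where $\mathbf M(\cdot)$ is linear. The algorithm learns enough about $(\mathbf M,\mathbf H)$ from a few arms to solve for all the others.

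Set $d=m$, $\rho=8\kappa$ and $b=18\rho^6$. The tolerance $\eta\in(0,1)$ is chosen in Appendix A.4. Split the logs into three equal parts.

---

**Step 1 – (Summaries):** From the first two parts, compute the spectral summaries $f(S),g(X,Y)\in\mathbb R^d$ of Appendix A.3.

**Step 2 – (Moments):** From the third part, compute median-of-means estimates, marked with hats, of
$$\mathbf q_k=\mathbb E[f\mid X=k],\quad\mathbf p_k=\mathbb E[fY\mid X=k],\quad\mathbf x_s=\mathbb E[g\mid S=s],\quad\mathbf B=\mathbb E[fg^\top].$$
Let $\phi_k(\mathbf w)=(\hat{\mathbf p}_k,\hat{\mathbf q}_k\otimes\mathbf w)\in\mathbb R^{d+d^2}$. For $\mathbf\Theta\in\mathbb R^{d\times(d+d^2)}$, define $\mathbf M_\Theta(\cdot)$ and $\mathbf H_\Theta$ by
$$\mathbf\Theta(\mathbf p,\mathbf q\otimes\mathbf w)=\mathbf M_\Theta(\mathbf q)\mathbf w-\mathbf H_\Theta\mathbf p.$$
Call $\mathbf\Theta$ *admissible* if $\|\mathbf\Theta\|_F\le b$ and $\mathbf v^\top\mathbf M_\Theta(\hat{\mathbf q}_k)\mathbf v\ge\|\mathbf v\|^2$ for all $k$ and $\mathbf v$.

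**Step 3 – (Explore):** For $t=0,1,\dots$, let $\mathbf\Sigma_t=(\eta/b)^2\mathbf I+\sum_{i\le t}\psi_i\psi_i^\top$, and do the following.

1. Find an admissible $\mathbf\Theta$ with $\|\mathbf\Theta\psi_i\|\le\eta$ for all $i\le t$. This is a semidefinite program.
2. Set $\hat{\mathbf w}_k=\mathbf M_\Theta(\hat{\mathbf q}_k)^{-1}\mathbf H_\Theta\hat{\mathbf p}_k$ for every $k$.
3. If $\|\phi_k(\hat{\mathbf w}_k)\|_{\mathbf\Sigma_t^{-1}}\le2b^2\sqrt{t+1}$ for every $k$, go to Step 4.
4. Otherwise *test* an arm $k$ that violates this inequality. Pull it in a batch of rounds to obtain a median-of-means estimate $\tilde{\mathbf w}$ of $\mathbf w_k=\mathbb E[fY\mid do(X=k)]$. Set $\psi_{t+1}=\phi_k(\tilde{\mathbf w})$.

**Step 4 – (Exploit):** Set $\hat U_{sk}=\hat{\mathbf x}_s^\top\hat{\mathbf B}^{-1}\hat{\mathbf w}_k$. In every later round, pull an arm that maximizes $\hat U_{S_tk}$.

---

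If a step cannot be carried out, or the number of tests exceeds the bound in Lemma 3, the algorithm returns an arbitrary estimate.

## 4 Conclusion

In the latent confounder model of [1], the part of the learning cost that grows with the numbers of users and items can be paid entirely with confounded records. Experiments are needed only to resolve the ambiguity of the factorization, and in the worst case exactly $\binom m2$ of them are required. The optimal dependence on $\kappa$ remains open, as does a finite-sample version of Theorem 1 for joint interventions on many variables.

## References

[1] R. Sen, K. Shanmugam, M. Kocaoglu, A. Dimakis, S. Shakkottai. Contextual bandits with latent confounders: an NMF approach. arXiv:1606.00119.

[2] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.

[3] Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.

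[4] C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

[5] T. Hofmann. Latent semantic models for collaborative filtering. ACM TOIS, 2004.

[6] B. Marlin, R. Zemel. Collaborative prediction and ranking with non-random missing data. RecSys, 2009.

[7] E. Bareinboim, A. Forney, J. Pearl. Bandits with unobserved confounders: a causal approach. NIPS, 2015.

[8] J. Zhang, E. Bareinboim. Transfer learning in multi-armed bandits: a causal approach. IJCAI, 2017.

[9] N. Sharma, S. Basu, K. Shanmugam, S. Shakkottai. Bandits with mean bounds. arXiv:2002.08405.

[10] G. Tennenholtz, U. Shalit, S. Mannor, Y. Efroni. Bandits with partially observable confounded data. UAI, 2021.

[11] C. Kausik, K. Tan, A. Tewari. Leveraging offline data in linear latent contextual bandits. arXiv:2405.17324.

[12] M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. Biometrika, 2014.

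[13] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika, 2018.

[14] S. Vollmer, N. Pfister, S. Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135.

[15] W. Miao, W. Hu, E. Ogburn, X.-H. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. arXiv:2011.04504.

[16] A. Saha, S. Bates, D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

[17] N. Kallus, A. Puli, U. Shalit. Removing hidden confounding by experimental grounding. NeurIPS, 2018.

[18] E. Gao et al. Observationally informed adaptive causal experimental design. arXiv:2603.03785.

[19] D. Donoho, V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? NIPS, 2003.

[20] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.

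[21] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.

[22] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

[23] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NIPS, 2013.

[24] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. Math. Oper. Res., 2006.

[25] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Appendix

### A.1 Theoretical Insights

**Experiments give quadratic equations:** Within a latent state, the probability of selecting arm $k$ and being rewarded is the probability of selecting $k$ times the mean reward of $k$. Within a context, the logs reveal the first two quantities and an experiment reveals the third. All three are linear under mixing of states, but the product relation is not. Each experiment therefore gives a quadric on which the hidden states lie. The quadrics through $m$ linearly independent points of $\mathbb R^m$ form a space of dimension $\binom m2$.

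**Why the regret is $T^{2/3}$:** The quadric of an arm is learned by pulling it in a spanning set of contexts, including those where it is poor. In our hard instance, the contexts where an arm is nearly optimal reveal nothing about other arms.

### A.2 Identification in General Causal Graphs

For a complete model $\mathcal M$, let
$$\mathcal K(\mathcal M)=\{\mathbf{A\Omega A}^\top:\mathbf\Omega\text{ symmetric with zero diagonal}\}.$$
This is a space of $L\times L$ matrices of dimension $\binom m2$. Write $\mathbf a\odot\mathbf a'=\mathbf a\mathbf a'^\top+\mathbf a'\mathbf a^\top$.

Let $\mathbf u_{x,v}\in\mathbb R^L$ have entries $\mathbb P(V=v\mid s,do(x))$. Let $\mathbf o_{v,i}$ have entries $\mathbb P(v_{\le i}\mid s)$, with $\mathbf o_{v,0}=\mathbf 1$. A bar denotes conditioning on $z$ instead of $s$, so $\mathbf u=\mathbf A\bar{\mathbf u}$ and $\mathbf o=\mathbf A\bar{\mathbf o}$.

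Suppose that $x$ fixes $V_i$, that $x^-$ is $x$ with $V_i$ released, and that $v$ agrees with $x$. Releasing $V_i$ multiplies the probability of $v$ given $z$ by $\mathbb P(v_i\mid v_{<i},z)$. Hence
$$\bar{\mathbf u}_{x,v}\circ\bar{\mathbf o}_{v,i}=\bar{\mathbf u}_{x^-,v}\circ\bar{\mathbf o}_{v,i-1},$$
and therefore
$$\mathbf\Xi:=\mathbf u_{x,v}\odot\mathbf o_{v,i}-\mathbf u_{x^-,v}\odot\mathbf o_{v,i-1}\in\mathcal K(\mathcal M).\tag{1}$$

**Lemma 1.** *Let $\mathcal M'$ be a complete positive model with any number of states. Suppose that it agrees with $\mathcal M$ observationally and under $x^-$. Then $\mathbf\Xi\in\mathcal K(\mathcal M')$ if and only if $\mathbf u'_{x,v}=\mathbf u_{x,v}$.*

*Proof.* Put $\mathbf e=\mathbf u_{x,v}-\mathbf u'_{x,v}$ and $\mathbf o=\mathbf o_{v,i}=\mathbf A'\bar{\mathbf o}'$. By (1) applied to $\mathcal M'$, we have $\mathbf\Xi\in\mathcal K(\mathcal M')$ exactly when $\mathbf e\odot\mathbf o\in\mathcal K(\mathcal M')$. This holds if $\mathbf e=0$.

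Conversely, suppose $\mathbf e\odot\mathbf o=\mathbf A'\mathbf\Omega\mathbf A'^\top$, where $\mathbf\Omega$ has zero diagonal. Multiplying by any $\mathbf y$ with $\mathbf A'^\top\mathbf y=0$ gives $\mathbf o(\mathbf e^\top\mathbf y)=0$. Since $\mathbf o\neq0$, it follows that $\mathbf e=\mathbf A'\bar{\mathbf e}$ for some $\bar{\mathbf e}$. Completeness gives $\mathbf\Omega=\bar{\mathbf e}\odot\bar{\mathbf o}'$, so $\bar{\mathbf e}\circ\bar{\mathbf o}'=0$. Positivity gives $\bar{\mathbf e}=0$. ∎

*Proof of Theorem 1.* A *candidate* is a complete positive model, with any number of states, that matches all the laws seen so far. The true model $\mathcal M$ is always a candidate. If all candidates agree under every $x\in\mathcal X$, the procedure outputs their common laws. Otherwise it runs an experiment $x$ on which they disagree, fixing as few variables as possible.

Consider the $t$-th experiment $x$. It fixes some $V_i$, because the candidates agree observationally. By minimality, they also agree under $x^-$. Choose a candidate $\mathcal M_t$ and a value $v$ for which its vector $\mathbf u_{x,v}$ differs from the true one. This $v$ agrees with $x$. Let $\mathbf\Xi_t$ be the corresponding matrix (1) for the true model. Lemma 1 gives $\mathbf\Xi_t\notin\mathcal K(\mathcal M_t)$.

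For each $t'<t$, the model $\mathcal M_t$ was a candidate both before and after experiment $t'$. It therefore agrees with $\mathcal M$ under that intervention and under its released version. Lemma 1 gives $\mathbf\Xi_{t'}\in\mathcal K(\mathcal M_t)$.

Thus no $\mathbf\Xi_t$ lies in the span of its predecessors. All of them lie in $\mathcal K(\mathcal M)$, so there are at most $\binom m2$ experiments. ∎

**Remark:** Neither hypothesis can be dropped. If $\Pi_{zk}=0$, then $W_{zk}$ does not enter the log law, so arm $k$ must be tested.

For completeness, take $L=1$, two equally likely states and $\Pi_{zk}=1/K$. Let $\mathbf W_k=(1/4,3/4)^\top$ for $k<K$, and $\mathbf W_K=0$. Multiply one column $\mathbf\Pi_k$, $k<K$, entrywise by $(1+\alpha,1-\alpha)$ for small $\alpha>0$. Compensate in column $K$, and hold $\mathbf\Pi\circ\mathbf W$ fixed. This preserves the log law and changes only the entry $U_{1k}$ of $\mathbf U$. So $K-1$ experiments are needed.

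### A.3 Low-Dimensional Summaries

Let $\hat\beta$ and $\hat\mu$ be the empirical frequencies in the first part of the logs. Let $\hat{\mathbf J}$ be the average, over the second part, of the matrices
$$\xi=\mathbf e_S\mathbf e_{(X,Y)}^\top\big/\sqrt{\hat\beta_S\hat\mu_X}.$$
Let $\mathbf P$ and $\mathbf P'$ contain its top $m$ left and right singular vectors. Define
$$f(s)=\mathbf P_{s,:}^\top\big/\sqrt{2\hat\beta_s},\qquad g(k,y)=\mathbf P'^\top_{(k,y),:}\big/\sqrt{2\hat\mu_k}.$$
Put $r_z=\sqrt{\pi_z}$. Let $\mathbf F$ and $\mathbf G$ have columns $r_z\mathbb E[f\mid Z=z]$ and $r_z\mathbb E[g\mid Z=z]$. In all expectations, $f$ and $g$ are treated as fixed functions.

**Lemma 2.** *If $n\ge C\kappa^3(L+K)\log((L+K)/\delta)$, then with probability at least $1-\delta$,*
$$\mathbb E[ff^\top]\preceq\mathbf I,\quad\mathbb E[gg^\top]\preceq\mathbf I,\quad\mathbf B=\mathbf{FG}^\top,\quad\sigma_m(\mathbf B)\ge1/\rho,\quad\sigma_m(\mathbf F)\ge1/\rho.$$

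*Proof.* By (R2) and Chernoff's bound, all $\hat\beta_s$ and $\hat\mu_k$ are within a factor $2$ of the truth with probability at least $1-\delta/2$. Condition on such a first part. The two second-moment bounds follow from $\mathbf P^\top\mathbf P=\mathbf P'^\top\mathbf P'=\mathbf I$.

The mean $\tilde{\mathbf J}=\mathbb E\xi$ is $\mathbf J$ with its rows and columns scaled by factors of at least $1/\sqrt2$. So $\sigma_m(\tilde{\mathbf J})\ge1/(2\kappa)$. Also $\|\xi\|\le\kappa(L+K)$, and the diagonal matrices $\mathbb E\xi\xi^\top$ and $\mathbb E\xi^\top\xi$ have entries at most $4\kappa K$ and $4\kappa L$. For $0<a\le1$, the matrix Bernstein inequality [25, Theorem 1.6] gives
$$\mathbb P(\|\hat{\mathbf J}-\tilde{\mathbf J}\|>a)\le(L+2K)\exp\Big(-\frac{cna^2}{\kappa(L+K)}\Big).$$
For $a=1/(8\kappa)$ this is at most $\delta/2$. Outside this event, two applications of Weyl's inequality give $\sigma_m(\mathbf P^\top\tilde{\mathbf J}\mathbf P')\ge1/(4\kappa)$. Since $\mathbf B=\frac12\mathbf P^\top\tilde{\mathbf J}\mathbf P'$, we get $\sigma_m(\mathbf B)\ge1/\rho$.

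Given $Z$, the context is independent of $(X,Y)$, so $\mathbf B=\mathbf{FG}^\top$. Jensen's inequality gives $\mathbf{GG}^\top\preceq\mathbb E[gg^\top]\preceq\mathbf I$. Hence $\sigma_m(\mathbf F)\ge\sigma_m(\mathbf B)$. ∎

### A.4 Recovering All Arms from Few Tests

The first lemma is deterministic.

**Lemma 3.** *Suppose that all $\hat{\mathbf p}_k$, $\hat{\mathbf q}_k$ and test results $\tilde{\mathbf w}$ have norm at most $b$. Suppose that an admissible $\mathbf\Theta^*$ satisfies $\|\mathbf\Theta^*\psi_i\|\le\eta$ for every test. Then Step 3 stops after at most*
$$\bar t=2(d+d^2)\log_2(2b^6/\eta^2)$$
*tests. When it stops, $\|\mathbf\Theta^*\phi_k(\hat{\mathbf w}_k)\|\le2b^2(\bar t+1)\eta$ for every $k$.*

*Proof.* Any $\mathbf\Theta$ that is feasible at stage $t$ has $\|\mathbf\Theta\mathbf\Sigma_t^{1/2}\|_F^2\le(t+1)\eta^2$. So, for all vectors $\phi$,
$$\|\mathbf\Theta\phi\|\le\eta\sqrt{t+1}\,\|\phi\|_{\mathbf\Sigma_t^{-1}}.\tag{2}$$
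Applying (2) to $\mathbf\Theta^*$ at the stopping stage gives the last claim, once we know that $t\le\bar t$.

Suppose that stage $t$ selects $\mathbf\Theta$ and tests arm $k$. Let $a=\|\psi_{t+1}\|_{\mathbf\Sigma_t^{-1}}$. Since $\mathbf\Theta\phi_k(\hat{\mathbf w}_k)=0$, admissibility and (2) give
$$\|\tilde{\mathbf w}-\hat{\mathbf w}_k\|\le\|\mathbf M_\Theta(\hat{\mathbf q}_k)(\tilde{\mathbf w}-\hat{\mathbf w}_k)\|=\|\mathbf\Theta\psi_{t+1}\|\le\eta\sqrt{t+1}\,a.$$
Using $\mathbf\Sigma_t\succeq(\eta/b)^2\mathbf I$, we obtain
$$2b^2\sqrt{t+1}<\|\phi_k(\hat{\mathbf w}_k)\|_{\mathbf\Sigma_t^{-1}}\le a+\frac b\eta\|\hat{\mathbf q}_k\|\,\|\tilde{\mathbf w}-\hat{\mathbf w}_k\|\le2b^2\sqrt{t+1}\,a.$$
Thus $a>1$, and $\det\mathbf\Sigma_{t+1}=(1+a^2)\det\mathbf\Sigma_t\ge2\det\mathbf\Sigma_t$.

Each $\psi_i$ has $\|\psi_i\|^2\le2b^4$. After $t$ tests, put $y=t/(d+d^2)$ and $\Gamma=2b^6/\eta^2$. The arithmetic–geometric mean inequality for the eigenvalues of $\mathbf\Sigma_t$ gives $2^y\le1+\Gamma y$. Since $\Gamma\ge16$, this forces $y\le2\log_2\Gamma$. ∎

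The next two statements hold for any known summary $f:[L]\to\mathbb R^d$ and any $\rho\ge2$ that satisfy
$$d\le\rho,\quad\mathbb E[ff^\top]\preceq\mathbf I,\quad\sigma_m(\mathbf F)\ge\frac1\rho,\quad\mathbb P(Z=z\mid X=k)\ge\frac1\rho,\quad\mu_k\ge\frac1{\rho K}.\tag{3}$$

**Lemma 4.** *Under (3), there is a $\mathbf\Theta^*$ with $\|\mathbf\Theta^*\|_F\le b/2$ such that, for every $k$,*
$$\mathbf M_{\Theta^*}(\mathbf q_k)\succeq4\mathbf I\quad\text{and}\quad\mathbf\Theta^*(\mathbf p_k,\mathbf q_k\otimes\mathbf w_k)=0.$$

*Proof.* We have $\pi_z\ge1/\rho$, $\|\mathbf F\|\le1$ and $\|\mathbf F^+\|\le\rho$. Let $\mathbf h_k$ have entries $\mathbb P(Z=z\mid X=k)/\pi_z\ge1/\rho$. Conditioning on $Z$ gives
$$\mathbf q_k=\mathbf F(\mathbf r\circ\mathbf h_k),\quad\mathbf p_k=\mathbf F(\mathbf r\circ\mathbf h_k\circ\mathbf W_k),\quad\mathbf w_k=\mathbf F(\mathbf r\circ\mathbf W_k).\tag{4}$$
Define $\mathbf H=(\mathbf F^+)^\top\mathbf F^+$ and the linear map
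$$\mathbf M(\mathbf q)=(\mathbf F^+)^\top\mathrm{diag}\big((\mathbf F^+\mathbf q)/\mathbf r\big)\mathbf F^++(\mathbf r^\top\mathbf F^+\mathbf q)(\mathbf I-\mathbf{FF}^+).$$
Since $\mathbf r^\top(\mathbf r\circ\mathbf h_k)=1$ and $\|\mathbf F^+\mathbf v\|\ge\|\mathbf{FF}^+\mathbf v\|$, we have
$$\mathbf M(\mathbf q_k)=(\mathbf F^+)^\top\mathrm{diag}(\mathbf h_k)\mathbf F^++\mathbf I-\mathbf{FF}^+\succeq\mathbf I/\rho.$$
By (4), $\mathbf M(\mathbf q_k)\mathbf w_k=\mathbf{Hp}_k$.

Finally, $\|\mathbf H\|\le\rho^2$ and $\|\mathbf M(\mathbf q)\|\le2\rho^{7/2}\|\mathbf q\|$. The matrix $\mathbf\Theta$ that represents $(\mathbf M,\mathbf H)$ therefore has $\|\mathbf\Theta\|_F^2\le d\rho^4+4d^2\rho^7\le5\rho^9$. Take $\mathbf\Theta^*=4\rho\mathbf\Theta$. ∎

We use the standard median-of-means bound. If a random vector in $\mathbb R^{d'}$ has coordinate variances at most $\rho$, then $O(\rho d'\zeta^{-2}\log(2d'/\delta))$ samples estimate its mean to Euclidean error $\zeta$ with probability at least $1-\delta$.

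**Proposition 1.** *Assume (3), and let $N=\rho^C\epsilon^{-2}\log^4(2/\epsilon)\log(2/\delta)$. With $NK\log(2K)$ logged records to estimate the $\mathbf p_k$ and $\mathbf q_k$, Step 3 returns $\max_k\|\hat{\mathbf w}_k-\mathbf w_k\|\le\epsilon$ with probability at least $1-\delta$. It uses $O(d^2\log(\rho/\epsilon))$ tests, at most $N$ online rounds, and polynomial time.*

*Proof.* Since $\pi_z\ge1/\rho$, we have $\mathbb E[ff^\top\mid Z=z]\preceq\rho\mathbf I$. So $\mathbf p_k,\mathbf q_k,\mathbf w_k$ have norm at most $\sqrt\rho$, and the corresponding coordinate variances are at most $\rho$.

Let $\zeta=\eta/b^2$. Consider the event that all $\hat{\mathbf p}_k$, all $\hat{\mathbf q}_k$, and the results of the first $\lfloor\bar t\rfloor+1$ tests, if made, have error at most $\zeta$. On this event the norm hypotheses of Lemma 3 hold. Lemma 4 gives
$$\mathbf v^\top\mathbf M_{\Theta^*}(\hat{\mathbf q}_k)\mathbf v\ge(4-b\zeta/2)\|\mathbf v\|^2\ge2\|\mathbf v\|^2.$$
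Whenever $\|\mathbf w-\mathbf w_k\|\le\zeta$, it also gives
$$\|\mathbf\Theta^*\phi_k(\mathbf w)\|\le\tfrac b2(2+2\sqrt\rho)\zeta\le\eta/2.$$
So Lemma 3 applies, and
$$\|\hat{\mathbf w}_k-\mathbf w_k\|\le\|\mathbf\Theta^*\phi_k(\hat{\mathbf w}_k)-\mathbf\Theta^*\phi_k(\mathbf w_k)\|\le3b^2(\bar t+1)\eta.$$
This is at most $\epsilon$ for $\eta=\epsilon/(\rho^{C'}\log(2/\epsilon))$, where $C'$ is a large constant. With this choice, $\bar t=O(d^2\log(\rho/\epsilon))$.

For the event to have probability at least $1-\delta/2$, it suffices to use $\rho^{O(1)}\eta^{-2}\log(\bar t/\delta)$ fresh rounds per test and $\rho^{O(1)}\eta^{-2}\log(2K/\delta)$ records per arm. The total number of rounds is at most $N$. Since $\mu_k\ge1/(\rho K)$, Chernoff's bound shows that every arm has enough records with probability at least $1-\delta/2$.

On the same event, each feasible set contains the ball of radius $\eta/(3b^2)$ around $\mathbf\Theta^*$ and lies in the ball of radius $b$. The ellipsoid method therefore solves each program in polynomial time. ∎

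### A.5 Putting It Together: Online Analysis

*Proof of Theorem 2.* Apply Lemma 2 with failure probability $\delta/3$. Then (3) holds with $d=m$. Let $\epsilon'=\epsilon/(9\rho^3)$, and apply Proposition 1 with $(\epsilon',\delta/3)$.

Given $S=s$, the law of $g$ is a mixture of its laws given $Z$. Hence $\mathbb E[gg^\top\mid S=s]\preceq\rho\mathbf I$. Also
$$\mathbb E[f_i^2g_j^2]=\sum_z\pi_z\mathbb E[f_i^2\mid z]\,\mathbb E[g_j^2\mid z]\le\rho.$$
By (R2), Chernoff's bound and the median-of-means bound, $\hat{\mathbf B}$ and all $\hat{\mathbf x}_s$ have error at most $\epsilon'$ with probability at least $1-\delta/3$.

We have $\mathbf x_s=\mathbf G(\mathbf A_{s,:}^\top/\mathbf r)$. Together with (4) and $\mathbf B=\mathbf{FG}^\top$, this gives
$$\mathbf x_s^\top\mathbf B^{-1}\mathbf w_k=(\mathbf A_{s,:}^\top/\mathbf r)^\top(\mathbf r\circ\mathbf W_k)=U_{sk}.$$
Moreover, $\|\mathbf x_s\|\le\sqrt\rho$, $\|\hat{\mathbf w}_k\|\le2$, $\|\mathbf B^{-1}\|\le\rho$, $\|\hat{\mathbf B}^{-1}\|\le2\rho$ and $\|\hat{\mathbf B}^{-1}-\mathbf B^{-1}\|\le2\rho^2\epsilon'$. Replacing the three factors one at a time,
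$$|\hat U_{sk}-U_{sk}|\le(4\rho+4\rho^{5/2}+\rho^{3/2})\epsilon'\le\epsilon.\qquad∎$$

*Proof of Theorem 3.* Take $\delta=1/T$. Exploration costs at most $N(\epsilon,1/T)$, and failure costs at most $1$ in expectation. On success, each later round costs at most $2\epsilon$, and costs nothing if $\epsilon<\Delta/2$.

For (a), take $\epsilon=\Delta/3$. For (b), take
$$\epsilon=\max\Big\{T^{-1/3},\ \kappa^{C'}\log^3(LKT)\sqrt{(L+K)/n}\Big\}$$
with $C'$ large. If $\epsilon<1$, the hypothesis of Theorem 2 holds. Otherwise the bound is trivial.

For (c), we use the following result of [23]. Let $\mathcal F$ be a class of $[0,1]$-valued mean reward functions that contains the true one, with rewards in $[0,1]$ and an action set revealed in each round. Let $\mathcal C$ be its sup-norm covering number at scale $T^{-2}$. Let $d_E$ be the largest length of a sequence of actions $a_1,a_2,\dots$ such that, for some $\epsilon\ge T^{-2}$, each $t$ admits $U,U'\in\mathcal F$ with
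$$\sum_{i<t}(U-U')(a_i)^2\le\epsilon^2,\qquad|(U-U')(a_t)|>\epsilon.\tag{5}$$
Then an optimistic algorithm has regret $O\big(1+d_E+\sqrt{d_ET\log(T\mathcal C)}\big)$.

Here the actions are pairs $(s,k)$, and $\mathcal F$ consists of the reward matrices of all $\kappa$-regular $m$-state instances with the given log law. Compute $f$, $g$ and the moments exactly from this law, and put $\mathbf y_s=\mathbf B^{-\top}\mathbf x_s$. By Lemma 4, each member of $\mathcal F$ has the form
$$U_{sk}=\mathbf y_s^\top\mathbf M_\Theta(\mathbf q_k)^{-1}\mathbf H_\Theta\mathbf p_k$$
with $\mathbf\Theta$ admissible. This expression is $\kappa^{O(1)}$-Lipschitz on the admissible set, so $\log\mathcal C=O(m^3\log(\kappa T))$.

By Cramer's rule, $(U-U')(s,k)=\langle\alpha,\psi(s,k)\rangle/\omega_k$. Here $\omega_k=\det\mathbf M_\Theta(\mathbf q_k)\det\mathbf M_{\Theta'}(\mathbf q_k)$, and $\alpha$ depends only on $(\mathbf\Theta,\mathbf\Theta')$. The vector $\psi(s,k)$ lists the monomials of degree $2m+1$ in the $3m$ coordinates of $(\mathbf y_s,\mathbf p_k,\mathbf q_k)$. Admissibility gives $|\omega_k|\ge1$. The dimension of $\psi$, and $|\omega_k|$, $\|\alpha\|$ and $\|\psi\|$, are all at most some $\Lambda=\kappa^{O(m)}$.

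For a sequence satisfying (5), let $\mathbf\Sigma=(\epsilon/\Lambda)^2\mathbf I+\sum_{i<t}\psi(a_i)\psi(a_i)^\top$. Then $\|\alpha\|_{\mathbf\Sigma}^2\le(1+\Lambda^2)\epsilon^2$ and $|\langle\alpha,\psi(a_t)\rangle|>\epsilon$. Hence $\|\psi(a_t)\|^2_{\mathbf\Sigma^{-1}}>1/(1+\Lambda^2)$. Comparing determinants gives
$$\big(1+1/(1+\Lambda^2)\big)^{d_E}\le(1+d_E\Lambda^4T^4)^\Lambda.$$
So $d_E\le\kappa^{O(m)}\log T$, which proves (c). ∎

### A.6 Lower Bounds

**Lemma 5.** *Let $(\mathbf A,\mathbf\Pi,\mathbf W)$ be complete and positive. Let $\mathbf Q$ be invertible with $\mathbf{Q1}=\mathbf1$, and put*
$$\mathbf A'=\mathbf{AQ}^{-1},\qquad\mathbf\Pi'=\mathbf{Q\Pi},\qquad\mathbf W'=\big(\mathbf Q(\mathbf\Pi\circ\mathbf W)\big)/\mathbf\Pi'.$$
*If $\mathbf A'\ge0$, $\mathbf\Pi'>0$ and $0\le\mathbf W'\le1$ entrywise, this is a complete positive model with the same log law. Column $k$ of $\mathbf U$ is unchanged if and only if $\mathbf W'_k=\mathbf{QW}_k$. In particular, it is unchanged if $\mathbf\Pi_k$ or $\mathbf W_k$ is a constant vector.*

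*Proof.* The rows of $\mathbf A'$ and $\mathbf\Pi'$ sum to one. The log law is determined by $\beta$, $\mathbf{A\Pi}$ and $\mathbf A(\mathbf\Pi\circ\mathbf W)$, all of which are preserved. The remaining claims follow from $\mathbf U'_k=\mathbf{AQ}^{-1}\mathbf W'_k$ and substitution. ∎

The entrywise conditions hold whenever $\mathbf A>0$ and $\mathbf Q$ is a stochastic matrix close enough to $\mathbf I$.

*Proof of Theorem 4(a).* Take $L=m$ and an invertible $\mathbf A>0$. For each pair of states $i<j$, create an arm $k=(i,j)$ with
$$\Pi_{zk}=\frac{1+\mathbb 1\{z=j\}}{4K},\qquad W_{zk}=\mathbb 1\{z=i\}.$$
One further arm has reward zero and takes the remaining probability.

Fix $i<j$. Let $\mathbf Q$ be the identity with row $i$ replaced by $(1-\alpha)\mathbf e_i^\top+\alpha\mathbf e_j^\top$, for small $\alpha>0$. Only entry $i$ of $\mathbf W'_k-\mathbf{QW}_k$ can be nonzero, and it equals
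$$\alpha(1-\alpha)(\Pi_{ik}-\Pi_{jk})(W_{ik}-W_{jk})/\Pi'_{ik}.$$
This is nonzero exactly when $k=(i,j)$. By Lemma 5, the logs and all other experiments leave column $(i,j)$ undetermined. So each of the $\binom m2$ pairs must be tested. ∎

#### A family with one hidden good arm

Let $m=2D+3$, $j=D+2$ and $u_i=(i/j)^2$ for $i\in[j]$. Define the coefficients $c_i$ by the partial fraction expansion
$$\chi(y)=\prod_{l=1}^D\Big(1-\frac yl\Big)\prod_{i=1}^j\frac{u_i}{u_i+y}=\sum_{i=1}^j\frac{c_i}{u_i+y}.$$
Then $\chi(0)=1$ and $\chi(1)=\dots=\chi(D)=0$. Since $\chi(y)=O(y^{-2})$ as $y\to\infty$, we have $\sum_ic_i=0$. The residue at $-u_i$ gives
$$\frac{|c_i|}{u_i}=\prod_{l=1}^D\Big(1+\frac{u_i}l\Big)\prod_{h\ne i}\frac{h^2}{|h^2-i^2|}\le(D+1)\frac{2(j!)^2}{(j-i)!\,(j+i)!}\le m.\tag{6}$$

**States and contexts.** There are $j$ *special* states $1,\dots,j$ and $D+1$ *ordinary* states $o_0,\dots,o_D$. Let $\tau=1/(4m^2)$. Let $\mathbf a$ be the distribution with mass $\tau$ on each special state and the rest spread equally over the ordinary states. Take $m$ equally likely contexts, indexed by the states, and
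$$\mathbf A=\tau\mathbf I+(1-\tau)\mathbf{1a}^\top.$$
The total weight on special states is $\nu=j\tau(1-\tau)$ in an ordinary context and $\nu+\tau\le1/(4m)$ in a special context. Every entry in an ordinary column of $\mathbf A$ is at least $1/m$.

If $L>m$, split each context into $\lfloor L/m\rfloor$ or $\lceil L/m\rceil$ equal copies. Then $\beta_s\ge1/(2L)$, and neither the singular values of $\mathbf J$ nor the arguments below change.

**Arms.** Put $\gamma=1/(4mK)$ and $\lambda=\Delta/(\tau(1-\tau))$. The bound on $\Delta$ gives $\lambda m\le8m^3\Delta\le\tau/8$. There are four kinds of arm.

- *Needles* form a set $\mathcal N\subseteq\{0,1\}^D\setminus\{0\}$ of size $K-m-2\ge\max\{K/2,15\}$. For $k\in\mathcal N$ with Hamming weight $|k|$, and $l\in[D]$, set
$$\Pi_{ik}=\gamma(u_i+|k|),\qquad\Pi_{o_0k}=2\gamma,\qquad\Pi_{o_lk}=\gamma(3-2k_l).$$
Define the rewards by $\Pi_{zk}W_{zk}=\Pi_{zk}/2+\gamma\lambda c_z$, where $c_z=0$ for ordinary $z$.
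- There is one *marker* $k$ for each state, with $\Pi_{zk}=(m+\mathbb 1\{z=k\})/(8m^2)$ and reward zero.
- The *safe* arm has $\Pi_{zk}=1/4$ and $W_{zk}=1/2+(\mathbb 1\{z\text{ special}\}-\nu)/4$.
- The *slack* arm has the remaining probability and reward zero.

**Hidden parameter.** For $\theta\in\mathcal N\cup\{0\}$, let $\mathbf E_\theta$ have every special row equal to $\sum_l\theta_l(\mathbf e_{o_l}-\mathbf e_{o_0})^\top$ and every ordinary row zero. Then $\mathbf E_\theta^2=0$ and $\mathbf E_\theta\mathbf1=0$. Model $\theta$ is obtained from Lemma 5 with $\mathbf Q=\mathbf I+\mathbf E_\theta$.

We check that this is a valid model. The matrix $\mathbf A^\theta=\mathbf A(\mathbf I-\mathbf E_\theta)$ has the same special columns as $\mathbf A$, and its other entries decrease by at most $1/(4m)$. So all its entries are at least $\tau/2$.

The ordinary rows of $\mathbf\Pi$ and $\mathbf W$ are unchanged. For a needle $k$ and a special state $i$, with $d_H$ the Hamming distance,
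$$\Pi^\theta_{ik}=\gamma\big(u_i+d_H(k,\theta)\big),\qquad W^\theta_{ik}=\frac12+\frac{\lambda c_i}{u_i+d_H(k,\theta)}.\tag{7}$$
Needle probabilities lie in $[\gamma/m^2,\gamma m]$. By (6), needle rewards are within $\lambda m$ of $1/2$. Marker probabilities lie between $1/(16m)$ and $(m+1)/(8m^2)$. The needles and the markers each have total probability at most $1/4$, so the slack arm has probability at least $1/4$. Lemma 5 therefore applies, and all these models have the same log law.

**Regularity.** Within each column of $\mathbf\Pi^\theta$, entries differ by a factor of at most $m^3$. Thus $\mathbb P(Z=z\mid X=k)\ge\tau/(2m^3)=1/(8m^5)$. Also $\mu_k\ge1/(4m^3K)$. The marker columns of $\mathbf J$ with $y=0$ form the matrix
$$m^{-1/2}\mathbf A\,\frac{m\mathbf{11}^\top+\mathbf I}{8m^2}\,\mathrm{diag}(\mu_k)^{-1/2}.$$
Since $\mathbf A^{-1}=\tau^{-1}(\mathbf I-(1-\tau)\mathbf{1a}^\top)$ has norm at most $2\sqrt m/\tau$, we get $\sigma_m(\mathbf J)\ge1/(64m^5)$. So every model in the family is $64m^5$-regular.

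**Mean rewards.** By Lemma 5, only the needles have means that depend on $\theta$.

- In an ordinary context, (7) shows that needle $k$ has mean $1/2+\Delta\chi(d_H(k,\theta))=1/2+\Delta\mathbb 1\{k=\theta\}$. The safe arm has mean $1/2$.
- In a special context, the safe arm has mean $1/2+\tau/4$, and every needle is worse by at least $\tau/8$.

For $\theta\ne0$, the gap is therefore $\Delta$.

*Proof of Theorem 4(b).* Take $K=2^D$, $\Delta=1/(256m^5)$ and $\theta\in\mathcal N$. Apply Lemma 5 to model $\theta$, with $\mathbf Q$ the identity except that row $o_0$ is
$$(1-j\alpha)\mathbf e_{o_0}^\top+\alpha\sum_{i\le j}\mathbf e_i^\top$$
for small $\alpha>0$.

For a needle $k$, the identity $\sum_ic_i=0$ gives $W'_{o_0k}=1/2$. On the other hand, $(\mathbf{QW}^\theta)_{o_0k}=1/2+\alpha\lambda\chi(d_H(k,\theta))$. These differ exactly when $k=\theta$. Every other arm has a constant column in $\mathbf\Pi^\theta$ or in $\mathbf W^\theta$.

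So two models with the given log law have reward matrices that differ only in column $\theta$. A design fixed in advance must therefore include every needle. ∎

*Proof of Theorem 5(a).* Call a pull of a needle in a special context *revealing*. Let $n_0=\lfloor1/(2000\lambda^2m^2)\rfloor$. Halt the transcript when the algorithm selects its $(n_0+1)$-th revealing pull, before the reward is seen. Let $N_k$ count the pulls of needle $k$ in ordinary contexts within this transcript.

Choose $\theta\in\mathcal N$ with $\mathbb E_0N_\theta\le T/|\mathcal N|$. The Kullback–Leibler divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $6(p-p')^2$. By the chain rule, the divergence between the transcripts under models $0$ and $\theta$ is at most
$$6\Delta^2T/|\mathcal N|+24\lambda^2m^2n_0\le0.015.$$
By Pinsker's inequality, their total variation distance is at most $1/10$.

If halting has probability at least $1/10$ under $\theta$, then
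$$R(T)\ge(n_0+1)\tau/80\ge cm^{-8}\Delta^{-2}.$$
Otherwise, the expected number of pulls of $\theta$ in ordinary contexts over the whole run is at most $T/15+T/10+T/10=4T/15$. Ordinary contexts have total probability $(D+1)/m\ge2/5$, so $R(T)\ge2\Delta T/15$.

The last claim follows by taking $\Delta=\min\{T^{-1/3},\sqrt{K/T}\}/(256m^5)$. ∎

*Proof of Theorem 5(b).* Two contexts have probability $1/4$ each, with rows $(1,0)$ and $(0,1)$ in $\mathbf A$. The others share the remaining probability equally. Set $\mathbf\Pi_1=(3/8,1/8)^\top$ and $\mathbf\Pi_2=(1/8,3/8)^\top$, and let the other arms share probability $1/2$ equally in both states.

Any such instance is $12$-regular. Conditions (R1) and (R2) are immediate. For (R3), restrict $\mathbf J$ to the two distinguished contexts and arms $1,2$, and add the two columns of each arm with weights $1/\sqrt2$. The resulting matrix has smallest singular value at least $1/8$.

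*Dependence on $K$.* Let $\epsilon=c\min\{1,\sqrt{K/(n+T)}\}$, and let the other rows of $\mathbf A$ be $(1/2,1/2)$. When all rewards have mean $1/2$, some arm $k\ge3$ is pulled online at most $T/(K-2)\le T/2$ times in expectation. Raise its mean to $1/2+\epsilon$ in both states. The divergence between the two transcripts, including the logs, is at most $6\epsilon^2(n+T)/(K-2)\le0.02$. So this arm is still pulled at most $0.6T$ times in expectation, and $R(T)\ge0.4\epsilon T$.

*Dependence on $L$.* Let $\epsilon=c\min\{1,\sqrt{L/(n+T)}\}$ and $W_{zk}=\mathbb 1\{z=k\}$. Give each other context the row $(1/2+\epsilon\varsigma_s,1/2-\epsilon\varsigma_s)$, with independent uniform signs $\varsigma_s$. Even if all latent states are revealed, two instances that differ in one sign have transcripts at divergence $O(\epsilon^2(n+T)/L)\le0.02$. Averaged over the signs, the algorithm therefore misses the best arm in such a context with probability at least $0.45$, at a cost of at least $2\epsilon$. These contexts have total probability $1/2$, so some choice of signs gives $R(T)\ge0.45\epsilon T$.

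The larger of the two bounds proves the claim. ∎
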